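\documentclass[11pt]{article}
\usepackage[numbers,square]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\mrd}{\mathrm d}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Limits of Support Reduction for Nonparametric MLE\\ under Additive Privacy Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
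When data in a bounded interval are privatized with Laplace noise, the nonparametric maximum likelihood estimator (NPMLE) of their distribution has all its atoms at the observations, projected onto the interval.
We ask how much can be gained by changing the noise while keeping this property for every sample.
For a local privacy budget $\epsilon\le1$, we show that the smallest minimax 1-Wasserstein risk among all additive noise densities with the property is of exact order $\min\{1,(n\epsilon^3)^{-1/3}\}$.
The lower bound needs no symmetry, continuity or shape assumption.
It is attained by the NPMLE when the sign of the Laplace noise is drawn from a slightly biased coin, which improves on every estimator based on ordinary Laplace noise.
We then turn to dimension $d$, where product Laplace noise confines the atoms to a grid of $n^d$ points.
For Lipschitz, piecewise smooth private noise, any set that supports an NPMLE whatever the multiplicities of the observations must have at least a constant times $n^d$ points, almost surely for large $n$.
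For arbitrary private noise, a finite list of formulas that always locates the atoms from $r$ observations at a time must have $r\ge d/2$, and $r\ge d$ if the density is Lipschitz.
\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Motivation.}
A simple way to release a number $\theta_i\in[-a,a]$ under $\epsilon$-local differential privacy (LDP) is to report
\begin{equation*}
X_i=\theta_i+Z_i,
\end{equation*}
where $Z_i$ is Laplace noise of scale $2a/\epsilon$~\citep{dwork2006,duchi2018}.
Xiong, Ju and Rao~\cite{xiong2026} study the NPMLE of the distribution of the $\theta_i$ in this model.
Their structural result is a \emph{support reduction}: the atoms of the NPMLE lie among the observations projected onto $[-a,a]$.
The estimator is therefore the exact solution of a concave program in at most $n$ weights, with no grid or bandwidth to choose.
They prove a 1-Wasserstein rate of $n^{-3/16}\sqrt{\log n}$ for fixed $\epsilon$, consistency when $\epsilon_n\gg n^{-3/16}\sqrt{\log n}$, and impossibility of recovery when $\epsilon_n\lesssim n^{-1/2}$.

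Two further observations in~\cite{xiong2026} lead to our questions.
First, support reduction holds for a whole family of convex radial densities. Since privacy noise is chosen by the designer of the survey, one can look for the most accurate noise that has the property.
Second, in dimension $d$ the $n$ projected observations are replaced by a Cartesian grid of $n^d$ points. One can ask whether some other noise needs fewer.

\paragraph{Our contributions.}
We first determine the best accuracy compatible with support reduction on an interval.
For $0<\epsilon\le1$, we prove that under every $\epsilon$-private noise density with this property, every estimator has worst-case Wasserstein risk at least a constant times
\begin{equation*}
a\min\{1,(n\epsilon^3)^{-1/3}\}.
\end{equation*}
The density may depend on $n$, and the proof uses only privacy and the location of the atoms.
We then give a matching example. A Laplace variable with a slightly biased sign retains support reduction, and its NPMLE attains the bound for all $n$ and all $\epsilon\le1$, with no logarithmic factor.
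Thus the exponent $3/16$ of~\cite{xiong2026} can be raised to $1/3$ at the same privacy level and with the same algorithm, by changing the noise, and it can be raised no further within this class.
In particular, uniformly consistent recovery within the class is possible exactly when $n\epsilon_n^3\to\infty$.

Our second group of results concerns the size of the reduced problem in dimension $d$.
For Lipschitz, piecewise smooth private noise, we show that a set of locations which depends only on the distinct observed values and always supports an NPMLE needs order $n^d$ points. The Cartesian grid is therefore optimal up to a constant.
The one-dimensional example shows that discontinuous noise can be useful, so we also treat arbitrary private densities.
If each location is computed from $r$ observations by one of finitely many formulas, then $r\ge d/2$. This improves to $r\ge d/(2-\alpha)$ for $\alpha$-H\"older densities, which is sharp at $\alpha=1$.
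All these lower bounds concern exact reductions. They do not restrict approximate discretizations.

\paragraph{Related work.}
The closest work is~\cite{xiong2026}, which builds on the analysis of Laplace mixtures in~\cite{scricciolo2018} and on the inversion inequalities of~\cite{rousseau2024}.
For Laplace noise of fixed scale, the lower bound of~\cite{dedecker2015} over moment classes has order $n^{-1/5}$.
Such bounds start from the decay of the characteristic function of a given noise. Ours starts from a property of the likelihood maximizer and is uniform over the noise and the privacy budget.
It is classical that a jump in the noise density permits cube-root rates; see~\cite{groeneboom1992,vanes1998} for decreasing densities on a half-line.
Our example borrows this idea. One-sided densities are not private, so the jump has to be small and the dependence on its size has to be tracked.

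In the privacy literature, \cite{duchi2018} observed that adding Laplace noise to the raw data is suboptimal for density estimation, and \cite{geng2016} used discontinuous staircase densities to minimize the magnitude of the noise.
Non-additive mechanisms for distribution functions include the randomized threshold queries of~\cite{liu2024}.
When the mechanism is unrestricted, \cite{liu2026} show that the minimax integrated squared error for the distribution function of a smooth positive density has order $\log^2(n\epsilon^2)/(n\epsilon^2)$.
The effective sample size there is $n\epsilon^2$, whereas under support reduction we find $n\epsilon^3$.

Placing atoms at the observations is a common approximation for multivariate mixtures~\citep{lashkari2007,zhang2022}.
Bounds on the number of atoms of the NPMLE~\citep{lindsay1983,polyanskiy2020,han2026} count the locations that receive mass after optimization.
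We count the locations that have to be offered beforehand, and we know of no earlier lower bound of this kind for general noise.
Our proofs use the likelihood geometry of~\cite{lindsay1983}, the maximum principle and sweeping (balayage) from potential theory~\citep{landkof1972}, and Assouad's method~\citep{tsybakov2009}.
The argument for rough multivariate noise combines a union bound of the kind used for sample compression~\citep{littlestone1986} with the stabilizing effect of a random linear perturbation, familiar from online learning~\citep{kalai2005,suggala2020}.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} defines private noise and candidate sets.
Section~\ref{sec:support} relates support reduction to a maximum principle and presents the example.
Section~\ref{sec:deconv} proves a deconvolution inequality for the example and a converse for the whole class, and Section~\ref{sec:rate} turns these into matching risk bounds.
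Section~\ref{sec:multi} treats higher dimensions, and Section~\ref{sec:conclusion} concludes.
The longer proofs are in the appendices.

\section{Model and preliminaries}\label{sec:prelim}

Let $\Theta=[-a,a]^d$. We observe $X_i=\theta_i+Z_i$ for $i=1,\dots,n$, where the $\theta_i$ have distribution $g_0\in\cP(\Theta)$, the $Z_i$ have a known density $f$, and all these variables are independent.
Since the likelihood uses individual values of $f$, a density always means a fixed Borel function.

\begin{definition}[Private noise]
A probability density $f$ on $\R^d$ is \emph{$\epsilon$-private} if
\begin{equation}\label{eq:private}
f(x-\theta)\le e^\epsilon f(x-\theta')\quad\text{for all }x\in\R^d,\ \theta,\theta'\in\Theta.
\end{equation}
It is \emph{private} if this holds for some finite $\epsilon$.
\end{definition}

This is the pointwise form of $\epsilon$-LDP for an additive mechanism.
It says that $f(z)\le e^\epsilon f(z')$ whenever $\|z-z'\|_\infty\le2a$. A private density is therefore bounded, and bounded away from zero on compact sets.
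For $g\in\cP(\Theta)$ put
\begin{equation*}
m_g(x):=\int f(x-\theta)\,g(\mrd\theta),\qquad \ell_n(g):=\sum_{i=1}^n\log m_g(X_i).
\end{equation*}
An NPMLE is a maximizer of $\ell_n$ over $\cP(\Theta)$.

\begin{definition}[Candidate sets and support reduction]\label{def:candidate}
Let $F\subset\R^d$ be finite and nonempty. A finite set $\cC\subset\Theta$ is a \emph{candidate set} for $F$ if every sample whose set of distinct values is $F$ has an NPMLE supported on $\cC$.
For $d=1$, let $\Pi$ be the projection onto $[-a,a]$. We say that $f$ has \emph{support reduction} if $\Pi(F)$ is a candidate set for every $F$.
The class of $\epsilon$-private densities on $\R$ with support reduction is denoted by $\cS(a,\epsilon)$.
\end{definition}

By \cite[Theorem~3.2 and Corollary~3.3]{xiong2026}, the class $\cS(a,\epsilon)$ contains the Laplace density $f_b(z)=e^{-|z|/b}/(2b)$ with $b=2a/\epsilon$, and also the continuous convex radial densities considered there whenever they are $\epsilon$-private.

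In Sections~\ref{sec:deconv} and~\ref{sec:rate} we take $d=1$. We write $G$ and $G_0$ for the distribution functions of $g$ and $g_0$, so that $W_1(g,g_0)=\|G-G_0\|_1$.
The Hellinger distance is given by $H^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$.
Estimators are measurable and take values in $\cP(\Theta)$.

\section{Support reduction and sign-biased Laplace noise}\label{sec:support}

\subsection{A maximum principle}

We first remove the logarithm from Definition~\ref{def:candidate}.
The sufficiency part of the next lemma is the gradient criterion of~\cite{lindsay1983}. The necessity part is the source of all our lower bounds.

\begin{lemma}[Maximum principle]\label{lem:max}
Let $f$ be private. A nonempty finite set $\cC\subset\Theta$ is a candidate set for $F$ if and only if, for all nonnegative weights $(c_x)_{x\in F}$,
\begin{equation}\label{eq:max}
\sup_{\mu\in\Theta}D(\mu)=\max_{\mu\in\cC}D(\mu),\qquad\text{where } D(\mu):=\sum_{x\in F}c_xf(x-\mu).
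\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Assume \eqref{eq:max}, and consider a sample in which $x\in F$ has relative frequency $p_x$.
Let $\widehat g$ maximize $\ell_n$ over the simplex $\cP(\cC)$, and take $c_x=p_x/m_{\widehat g}(x)$.
Differentiating $\ell_n$ from $\widehat g$ towards $\delta_\mu$ gives $D(\mu)\le1$ for $\mu\in\cC$. Hence $D\le1$ on $\Theta$.
By Jensen's inequality, $\ell_n(g)-\ell_n(\widehat g)\le n\log\int D\,\mrd g\le0$ for every $g\in\cP(\Theta)$.

Conversely, suppose that $D(\theta)>\max_\cC D$ for some weights and some $\theta\in\Theta$.
The probability vector $p_x=c_xf(x-\theta)/D(\theta)$ satisfies
\begin{equation*}
\sum_{x\in F}p_x\frac{f(x-\mu)}{f(x-\theta)}<1\quad\text{for all }\mu\in\cC.
\end{equation*}
These finitely many strict inequalities survive when $p$ is replaced by a nearby probability vector with positive rational entries.
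Take a sample with those frequencies. For every $g\in\cP(\cC)$, Jensen's inequality gives
\begin{equation*}
\ell_n(g)-\ell_n(\delta_\theta)\le n\log\sum_{x\in F}p_x\frac{m_g(x)}{f(x-\theta)}<0.
\end{equation*}
Thus $\cC$ is not a candidate set.
\end{proof}

\subsection{Sign-biased Laplace noise}

Laplace noise is an exponential variable multiplied by a fair random sign. We make the sign positive with probability $(1+\gamma)/2$.
Let $\sigma(z)=1$ for $z\ge0$ and $\sigma(z)=-1$ for $z<0$, and define
\begin{equation*}
f_{b,\gamma}(z):=\bigl(1+\gamma\sigma(z)\bigr)f_b(z),\qquad b>0,\quad 0\le\gamma<1.
\end{equation*}
We divide the privacy budget equally between the scale and the sign:
\begin{equation}\label{eq:fstar}
f^\star:=f_{b,\gamma}\quad\text{with}\quad b=4a/\epsilon,\quad\gamma=\tanh(\epsilon/4).
\end{equation}

\begin{proposition}[Privacy and support reduction]\label{prop:example}
Every $f_{b,\gamma}$ has support reduction, and $f^\star\in\cS(a,\epsilon)$.
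\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
If $|z-z'|\le2a$, then $f_{b,\gamma}(z)/f_{b,\gamma}(z')\le e^{2a/b}(1+\gamma)/(1-\gamma)$. Under \eqref{eq:fstar} this bound equals $e^\epsilon$.

We now check \eqref{eq:max}. Let $u_1<\dots<u_\nu$ be the points of $\Pi(F)$.
The function $D$ is convex on each interval $(u_j,u_{j+1})$. It is upper semicontinuous, because $f_{b,\gamma}$ takes the larger of its two one-sided limits at zero.
Hence $D\le\max\{D(u_j),D(u_{j+1})\}$ on that interval.
If $u_1>-a$, then every $x\in F$ is at least $u_1$, so $D$ is nondecreasing on $[-a,u_1]$.
In the same way, $D$ is nonincreasing on $[u_\nu,a]$ if $u_\nu<a$.
Lemma~\ref{lem:max} completes the proof.
\end{proof}

An NPMLE under $f^\star$ is therefore obtained by optimizing weights on the projected observations. The EM updates of \cite[Algorithm~1]{xiong2026} apply with $f^\star$ in place of $f_b$.

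\section{Deconvolution inequalities}\label{sec:deconv}

Under $f^\star$, the jump at zero places a multiple of $G$ itself in the observation density.
As a result, the latent error is bounded linearly by the observable error, and no smoothing is needed.

\begin{theorem}[Linear deconvolution inequality]\label{thm:deconv}
Let $0<\epsilon\le1$ and $f=f^\star$. For all $g,g_0\in\cP([-a,a])$,
\begin{equation*}
W_1(g,g_0)\le45\,a\,\epsilon^{-3/2}H(m_g,m_{g_0}).
\end{equation*}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:deconv}]
Put $\Delta=G-G_0$, which vanishes outside $[-a,a]$.
The distributional derivative of $f^\star$ is $(\gamma/b)\delta_0-b^{-1}(\sigma+\gamma)f_b$. Integration by parts gives
\begin{equation*}
m_g-m_{g_0}=\frac\gamma b\,(\Delta-f_b*\Delta)-\frac1b\,(\sigma f_b)*\Delta.
\end{equation*}
Take the $L^2$ inner product with $\Delta$. The last term contributes zero, since $\sigma f_b$ is odd almost everywhere. Also,
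\begin{equation*}
\langle f_b*\Delta,\Delta\rangle\le\frac{\|\Delta\|_1^2}{2b}\le\frac ab\|\Delta\|_2^2\le\frac14\|\Delta\|_2^2.
\end{equation*}
The Cauchy--Schwarz inequality then yields $\|m_g-m_{g_0}\|_2\ge3\gamma\|\Delta\|_2/(4b)$.
Since $f^\star\le1/b$, we have $H^2(m_g,m_{g_0})\ge(b/8)\|m_g-m_{g_0}\|_2^2$. Therefore
\begin{equation*}
W_1^2(g,g_0)\le2a\|\Delta\|_2^2\le\frac{256\,ab}{9\gamma^2}H^2(m_g,m_{g_0}).
\end{equation*}
Finally, substitute $b=4a/\epsilon$ and $\gamma\ge\epsilon\tanh(1/4)\ge0.24\,\epsilon$.
\end{proof}

We next show that every density in $\cS(a,\epsilon)$ hides certain movements of latent mass.
If a sample avoids an open subinterval of $(-a,a)$, support reduction says that atoms in that interval are of no use for fitting it.
By duality, a point mass in the interval can be swept out of it without lowering the observation density outside it.

\begin{lemma}[Sweeping]\label{lem:sweep}
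Let $f\in\cS(a,\epsilon)$, let $U\subset(-a,a)$ be an open interval, and let $\theta\in U$.
There is a probability measure $\rho$ on $[-a,a]\setminus U$ such that
\begin{equation*}
m_\rho(x)\ge f(x-\theta)\quad\text{for almost every }x\in\R\setminus U.
\end{equation*}
\end{lemma}

The proof is in Appendix~\ref{app:deconv}. Combined with privacy, the lemma makes $\rho$ and $\delta_\theta$ hard to distinguish.

\begin{theorem}[Converse inequality]\label{thm:converse}
In the setting of Lemma~\ref{lem:sweep}, for every $g\in\cP([-a,a])$,
\begin{equation}\label{eq:converse}
\int_\R\frac{\bigl(m_\rho(x)-f(x-\theta)\bigr)^2}{m_g(x)}\,\mrd x\le(e^\epsilon-1)^3\,\frac{|U|}{2a}.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Write $\kappa=e^\epsilon-1$ and $q=m_\rho-f(\cdot-\theta)$.
Iterating \eqref{eq:private} gives $f(z')\ge e^{-j\epsilon}f(z)$ when $|z'-z|\le2aj$. Integrating over $z'$ gives
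\begin{equation*}
1\ge4af(z)\sum_{j\ge1}e^{-j\epsilon}=\frac{4af(z)}{\kappa},
\end{equation*}
so $f\le\kappa/(4a)$.
Both $m_\rho(x)$ and $f(x-\theta)$ lie between the infimum and the supremum of $f(x-\mu)$ over $\mu\in[-a,a]$. Hence
\begin{equation*}
|q(x)|\le\kappa\inf_{|\mu|\le a}f(x-\mu)\le\kappa\,m_g(x)\le\frac{\kappa^2}{4a}.
\end{equation*}
The function $q$ integrates to zero and is nonnegative almost everywhere outside $U$. Therefore
\begin{equation*}
\|q\|_1=2\int_U\max\{-q,0\}\le\frac{\kappa^2|U|}{2a}.
\end{equation*}
The claim follows from $\int q^2/m_g\le\kappa\|q\|_1$.
\end{proof}

\section{Optimal rate of convergence under support reduction}\label{sec:rate}

We begin with the example. The following bound on the observable error improves as $\epsilon$ decreases, and this offsets part of the factor $\epsilon^{-3/2}$ in Theorem~\ref{thm:deconv}.

\begin{theorem}[Hellinger rate under sign-biased noise]\label{thm:hellinger}
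Let $0<\epsilon\le1$, $n\epsilon^3\ge1$ and $f=f^\star$, and let $\widehat g_n$ be any measurable choice of NPMLE.
There is a universal constant $C$ such that, for all $g_0\in\cP([-a,a])$,
\begin{equation*}
\E\,H(m_{\widehat g_n},m_{g_0})\le C\epsilon^{1/2}n^{-1/3}.
\end{equation*}
\end{theorem}

For the lower bound, we apply Theorem~\ref{thm:converse} to many disjoint intervals.
Mass swept from one interval may land in another, so the perturbations can cancel. We avoid this by keeping a fixed fraction of the intervals among which little mass is exchanged.

\begin{theorem}[Lower bound for every noise with support reduction]\label{thm:lower}
Let $0<\epsilon\le1$, $n\ge1$ and $f\in\cS(a,\epsilon)$. Every estimator $\widetilde g_n$ satisfies
\begin{equation*}
\sup_{g_0\in\cP([-a,a])}\E\,W_1(\widetilde g_n,g_0)\ge\frac a{400}\min\{1,(n\epsilon^3)^{-1/3}\}.
\end{equation*}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:rate}. Together they give our main one-dimensional result.

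\begin{corollary}[Optimal rate and privacy threshold]\label{cor:main}
Uniformly over $a>0$, $0<\epsilon\le1$ and $n\ge1$,
\begin{equation*}
\inf_{f\in\cS(a,\epsilon)}\ \inf_{\widetilde g_n}\ \sup_{g_0\in\cP([-a,a])}\E\,W_1(\widetilde g_n,g_0)\asymp a\min\{1,(n\epsilon^3)^{-1/3}\},
\end{equation*}
and the NPMLE under $f^\star$ attains this order.
For fixed $a$ and budgets $\epsilon_n\in(0,1]$, some sequence $f_n\in\cS(a,\epsilon_n)$ allows uniformly consistent estimation in $W_1$ if and only if $n\epsilon_n^3\to\infty$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The lower bound is Theorem~\ref{thm:lower}.
If $n\epsilon^3\ge1$, the upper bound follows from Proposition~\ref{prop:example} and Theorems~\ref{thm:deconv} and~\ref{thm:hellinger}. Otherwise it follows from $W_1\le2a$.
Since the loss is bounded, uniform convergence in probability is equivalent to uniform convergence in mean, which gives the last statement.
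\end{proof}

\begin{remark}[Comparison with ordinary Laplace noise]\label{rem:laplace}
Theorem~\ref{thm:lower} applies to Laplace noise and rules out uniform consistency once $b_n\gtrsim n^{1/3}$, compared with $b_n\gtrsim n^{1/2}$ in \cite[Theorem~5.4]{xiong2026}.
For fixed $a$ and $b$, the same proof shows that every estimator under $f_b$ has worst-case risk at least of order $n^{-1/5}$ on $\cP([-a,a])$, in agreement with~\cite{dedecker2015}; see the end of Appendix~\ref{app:rate}.
The rate $n^{-1/3}$ therefore cannot be reached by a better analysis or a better estimator under ordinary Laplace noise.
\end{remark}

\section{Candidate sets in higher dimensions}\label{sec:multi}

We now let $d\ge1$ be arbitrary and write $|\cdot|$ for the Euclidean norm.
For the product Laplace density $\prod_kf_b(z_k)$, the grid
\begin{equation}\label{eq:grid}
\prod_{k=1}^d\{\Pi(x_k):x\in F\}
\end{equation}
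is a candidate set, as noted in the conclusion of~\cite{xiong2026}.
Indeed, the one-dimensional case of \eqref{eq:max} lets us move the coordinates of $\mu$ to the grid one at a time without decreasing $D(\mu)$.
The grid has at most $|F|^d$ points.

Call $f$ \emph{piecewise smooth} if there is a countable union $\Sigma$ of Lipschitz images of $\R^{d-1}$ such that $f$ is differentiable at every point outside $\Sigma$ and the restriction of $\nabla f$ to $\R^d\setminus\Sigma$ is continuous.
Every positive log-concave density is piecewise smooth, because a finite convex function is differentiable outside such a set~\citep{zajicek1979} and its gradient is continuous where it exists \citep[Theorem~25.5]{rockafellar1970}.
The next theorem thus covers all densities proportional to $e^{-\|z\|}$, for any norm.

\begin{theorem}[Optimality of the Cartesian grid]\label{thm:size}
Let $f$ be a private, Lipschitz and piecewise smooth density on $\R^d$.
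There is a constant $c=c(f,a,d)>0$ such that, for every $g_0\in\cP(\Theta)$, almost surely for all large $n$, every candidate set for $\{X_1,\dots,X_n\}$ has at least $cn^d$ points.
\end{theorem}

The proof varies the weights in \eqref{eq:max} over a $d$-parameter family.
At any location, at most $d$ of the $n$ terms fail to be differentiable. These few terms can hold the maximizer in place only over a parameter set of diameter $O(1/n)$.

This argument does not apply to rougher densities, whose singularities may be jumps or may fill a set of full dimension.
For these we consider candidate sets that, like \eqref{eq:grid}, are built from a few observations at a time.

\begin{definition}[Support rules]
The density $f$ admits a \emph{support rule of order $r\ge1$} if there are finitely many Borel maps $T_1,\dots,T_L:(\R^d)^r\to\Theta$ such that $\bigcup_{l\le L}T_l(F^r)$ is a candidate set for every finite nonempty $F$.
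\end{definition}

Such a rule lists at most $Ln^r$ locations. The projection $\Pi$ is a rule of order one, and \eqref{eq:grid} is a rule of order $d$.

\begin{theorem}[Lower bound on the order of a support rule]\label{thm:order}
If a private density $f$ on $\R^d$ admits a support rule of order $r$, then $r\ge d/2$.
If in addition $f$ is H\"older continuous with exponent $\alpha\in(0,1]$, then
\begin{equation*}
r\ge\frac d{2-\alpha}.
\end{equation*}
In particular, the smallest order attained by a private Lipschitz density is exactly $d$.
\end{theorem}

Here we show that, for suitably randomized weights, deleting $r$ observations moves the maximizer in \eqref{eq:max} by at most about $s=n^{-1/(2-\alpha)}$.
The $r$ observations that generate the maximizer must therefore predict, to accuracy $s$, a point determined by the others.
After a random translation of the sample, a given tuple does so with probability $O(s^d)$, and there are only $n^r$ tuples.
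Appendix~\ref{app:multi} contains the proofs of both theorems.

\section{Conclusion}\label{sec:conclusion}

Requiring that an NPMLE always lie on the projected observations limits the information that additive privacy noise can carry.
For $\epsilon\le1$, the best Wasserstein risk under this requirement has order $a\min\{1,(n\epsilon^3)^{-1/3}\}$, and the NPMLE reaches it under a sign-biased Laplace density that does not depend on $n$.
In dimension $d$, the $n^d$ grid cannot be improved by more than a constant with any private, Lipschitz, piecewise smooth noise, and no private noise has a support rule of order below $d/2$.

Some questions are not settled here.
We do not know whether a non-Lipschitz density can have a support rule of order less than $d$.
We have also not determined the best Wasserstein rate among multivariate densities with a rule of order $d$.
Finally, our lower bounds use exactness for all samples, including those with ties. It would be useful to know what remains of them when a small loss of likelihood is allowed.

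\appendix

\section{Proofs for Section~\ref{sec:deconv}}\label{app:deconv}

\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
Let $\Omega=\R\setminus U$ and $S=[-a,a]\setminus U$. Then $S$ is compact and $\Pi(\Omega)=S$.
For a probability density $p$ on $\Omega$, put $w(\mu)=\int f(x-\mu)p(x)\,\mrd x$. We first show that
\begin{equation}\label{eq:contmax}
w(\theta)\le\sup_{\mu\in S}w(\mu).
\end{equation}
Draw $Y_1,\dots,Y_N$ independently from $p$. By Lemma~\ref{lem:max},
\begin{equation*}
\frac1N\sum_{i=1}^Nf(Y_i-\theta)\le\max_{j\le N}\frac1N\sum_{i=1}^Nf\bigl(Y_i-\Pi(Y_j)\bigr).
\end{equation*}
The left side converges to $w(\theta)$.
Given $Y_j$, the terms on the right with $i\ne j$ are independent, bounded by $\sup f$, and have mean $w(\Pi(Y_j))\le\sup_Sw$. The term $i=j$ contributes $O(1/N)$.
Hoeffding's inequality and a union bound over $j$ show that the right side is at most $\sup_Sw+o_p(1)$. This proves \eqref{eq:contmax}.

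Translation is continuous in $L^1$, so $\rho\mapsto m_\rho$ is continuous from $\cP(S)$, with the weak topology, into $L^1(\Omega)$.
Its image $K$ is therefore compact and convex, and
\begin{equation*}
K_-:=\{m-u:\ m\in K,\ u\in L^1(\Omega),\ u\ge0\}
\end{equation*}
is closed and convex. The lemma asserts that $f(\cdot-\theta)\in K_-$.
If not, the Hahn--Banach theorem gives $\phi\in L^\infty(\Omega)$ with
\begin{equation*}
\int_\Omega\phi(x)f(x-\theta)\,\mrd x>\sup_{m\in K_-}\int_\Omega\phi\,m\ge\sup_{\mu\in S}\int_\Omega\phi(x)f(x-\mu)\,\mrd x.
\end{equation*}
The middle supremum is finite, which forces $\phi\ge0$ almost everywhere.
The tails of $f(\cdot-\mu)$ are small uniformly over $|\mu|\le a$, so the strict inequality between the outer terms persists when $\phi$ is replaced by $\phi\mathbf 1_{[-R,R]}$ with $R$ large.
Normalizing this function gives a density $p$ that contradicts \eqref{eq:contmax}.
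\end{proof}

\section{Proofs for Section~\ref{sec:rate}}\label{app:rate}

We use two results from empirical process theory. Here $\mathbb P_n$ is the empirical measure of an i.i.d.\ sample from $P$, and $N_{[\,]}$ denotes a bracketing number. Expectations of suprema are outer expectations.

\begin{lemma}[{\cite[Theorem~2.7.5 and Lemma~3.4.2]{vdvw1996}}]\label{lem:vdvw}
There is a universal constant $K$ with the following properties.
\begin{enumerate}
\item[(i)] The class $\mathcal M$ of nondecreasing functions $\R\to[0,1]$ satisfies $\log N_{[\,]}(u,\mathcal M,L^2(Q))\le K/u$ for every probability measure $Q$ and every $u>0$.
\item[(ii)] Suppose that every $l$ in a class $\mathcal L$ of measurable functions satisfies $Pl^2<\delta^2$ and $|l|\le M$. With $J=\int_0^\delta\{1+\log N_{[\,]}(u,\mathcal L,L^2(P))\}^{1/2}\,\mrd u$, we have
\begin{equation*}
\E\sup_{l\in\mathcal L}|(\mathbb P_n-P)l|\le\frac{KJ}{\sqrt n}\left(1+\frac{JM}{\delta^2\sqrt n}\right).
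\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hellinger}]
Implicit constants in this proof are universal.
Let $P$ have density $m_{g_0}$, and write $\|\cdot\|$ for the $L^2(P)$ norm.
Put $l_g=\log(m_g/m_{g_0})$ and $\widehat l=l_{\widehat g_n}$. Privacy gives $|l_g|\le\epsilon\le1$, and so
\begin{equation*}
H^2(m_g,m_{g_0})=\tfrac12P(e^{l_g/2}-1)^2\le\|l_g\|^2.
\end{equation*}
Since $Pe^{l_g}=1$ and $e^t-1-t\ge t^2/3$ for $|t|\le1$, we also have $-Pl_g\ge\|l_g\|^2/3$.
The NPMLE satisfies $\mathbb P_n\widehat l\ge0$, and therefore
\begin{equation}\label{eq:basic}
\tfrac13\|\widehat l\|^2\le(\mathbb P_n-P)\widehat l.
\end{equation}
Let $\delta_n=\epsilon^{1/2}n^{-1/3}$. The condition $n\epsilon^3\ge1$ gives $n^{-1/2}\le\delta_n\le\epsilon^{3/2}$. It suffices to prove $\E\|\widehat l\|\lesssim\delta_n$.

\emph{Observations outside $\Theta$.}
On each of $A_-=(-\infty,-a)$ and $A_+=(a,\infty)$, the density $m_g$ is a constant multiple of $e^{-|x|/b}$. Hence $l_g$ is constant on each of these sets.
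By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:outside}
|(\mathbb P_n-P)(l_g\mathbf 1_{\Theta^c})|\le\xi\|l_g\|,\qquad
\xi^2:=\sum_{\pm}\frac{(\mathbb P_n(A_\pm)-P(A_\pm))^2}{P(A_\pm)},
\end{equation}
and $\E\xi^2\le2/n\le2\delta_n^2$.

\emph{Observations inside $\Theta$.}
The function $e^{z/b}f^\star(z)$ is nondecreasing, so $\lambda_g(x):=\log m_g(x)+x/b$ is nondecreasing.
For $x\in\Theta$ we have $e^{-\epsilon}f^\star(0)\le m_g(x)\le f^\star(0)$ and $|x|/b\le\epsilon/4$.
Thus, on $\Theta$, all the $\lambda_g$ take values in a common interval of length at most $2\epsilon$.
Moreover, $l_g=\lambda_g-\lambda_{g_0}$ and $P(\Theta)\le2a/b\le\epsilon$.
Lemma~\ref{lem:vdvw}(i) with $Q=P(\cdot\mid\Theta)$ gives the first of the bounds
\begin{equation*}
\log N_{[\,]}\bigl(u,\{l_g\mathbf 1_\Theta\}_g,L^2(P)\bigr)\lesssim\frac{\epsilon^{3/2}}u,
\qquad \|l_g\mathbf 1_\Theta\|\le\epsilon^{3/2},
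\end{equation*}
and the second follows from $|l_g|\le\epsilon$.
Let $R(\delta)$ be the supremum of $|(\mathbb P_n-P)(l_g\mathbf 1_\Theta)|$ over all $g$ with $\|l_g\mathbf 1_\Theta\|<\delta$.
For $\delta_n\le\delta\le2\epsilon^{3/2}$, the entropy integral satisfies
\begin{equation*}
J\lesssim\epsilon^{3/4}\delta^{1/2}=\sqrt n\,\delta_n^{3/2}\delta^{1/2}\le\sqrt n\,\delta^2.
\end{equation*}
Lemma~\ref{lem:vdvw}(ii) with $M=1$ gives
\begin{equation}\label{eq:inside}
\E R(\delta)\lesssim\delta_n^{3/2}\delta^{1/2}.
\end{equation}
Since $R$ is constant for $\delta\ge2\epsilon^{3/2}$, this holds for all $\delta\ge\delta_n$.

\emph{Peeling.}
Let $t\ge1$ and suppose that $t\delta_n\le\|\widehat l\|<2t\delta_n$.
By \eqref{eq:basic} and \eqref{eq:outside}, either $\xi\ge t\delta_n/6$ or $R(2t\delta_n)\ge t^2\delta_n^2/6$.
By Markov's inequality and \eqref{eq:inside}, this has probability $O(t^{-3/2})$.
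Summing over $t=2^j$ gives
\begin{equation*}
\E\|\widehat l\|\lesssim\delta_n+\delta_n\sum_{j\ge0}2^{j}2^{-3j/2}\lesssim\delta_n.\qedhere
\end{equation*}
\end{proof}

For the lower bound we use the Bretagnolle--Huber inequality \citep[Theorem~14.2]{lattimore2020}: for probability measures $P,Q$ and any event $A$,
\begin{equation}\label{eq:BH}
P(A)+Q(A^c)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\kappa=e^\epsilon-1\le2\epsilon$, $k=\lceil4\kappa n^{1/3}\rceil$ and $h=a/k$.
Take $k$ disjoint open intervals $U_j=(\theta_j-h,\theta_j+h)$ in $(-a,a)$, and let $\rho_j$ be the measure that Lemma~\ref{lem:sweep} provides for $U_j$ and $\theta_j$.
Define
\begin{equation*}
t_i(\mu):=\max\{0,\,1-|\mu-\theta_i|/h\},\qquad A_{ij}:=\int t_i\,\mrd\rho_j.
\end{equation*}
Then $A_{ij}\ge0$, $A_{jj}=0$ and $\sum_iA_{ij}\le1$.

\emph{Selecting the intervals.}
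Form a random set $J_0$ by keeping each index independently with probability $1/4$. Let $J$ consist of those $j\in J_0$ with $\sum_{i\in J_0}A_{ij}\le1/2$.
Given $j\in J_0$, this sum has mean at most $1/4$, because $A_{jj}=0$.
By Markov's inequality, each $j$ belongs to $J$ with probability at least $1/8$.
We can therefore fix a set $J$ such that
\begin{equation}\label{eq:J}
|J|\ge k/8\qquad\text{and}\qquad\sum_{i\in J}A_{ij}\le\tfrac12\quad\text{for all }j\in J.
\end{equation}
For $\omega\in\{0,1\}^J$, set
\begin{equation*}
g_\omega:=\frac1{|J|}\sum_{j\in J}\bigl(\omega_j\delta_{\theta_j}+(1-\omega_j)\rho_j\bigr)\in\cP([-a,a]).
\end{equation*}

\emph{Separation.}
For every choice of signs, the function $h\sum_{i\in J}\pm t_i$ is 1-Lipschitz.
Writing $A_J=(A_{ij})_{i,j\in J}$ and using \eqref{eq:J}, we obtain
\begin{equation}\label{eq:separation}
W_1(g_\omega,g_{\omega'})\ge h\sum_{i\in J}\left|\int t_i\,\mrd(g_\omega-g_{\omega'})\right|
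=\frac h{|J|}\|(I-A_J)(\omega-\omega')\|_1\ge\frac h{2|J|}\|\omega-\omega'\|_1.
\end{equation}

\emph{Testing.}
Let $P_\omega$ be the law of the sample under $g_\omega$.
If $\omega$ and $\omega'$ differ only at $j$, then $m_{g_\omega}-m_{g_{\omega'}}=\pm(m_{\rho_j}-f(\cdot-\theta_j))/|J|$.
Bounding the Kullback--Leibler divergence of one observation by the $\chi^2$ divergence and applying Theorem~\ref{thm:converse} gives
\begin{equation}\label{eq:KL}
\mathrm{KL}(P_\omega\|P_{\omega'})\le\frac{n\kappa^3}{|J|^2k}\le\frac{64\,n\kappa^3}{k^3}\le1.
\end{equation}
Let $\widehat\omega$ minimize $W_1(\widetilde g_n,g_\omega)$ over $\omega$. By the triangle inequality and \eqref{eq:separation},
\begin{equation*}
W_1(\widetilde g_n,g_\omega)\ge\tfrac12W_1(g_{\widehat\omega},g_\omega)\ge\frac h{4|J|}\|\widehat\omega-\omega\|_1.
\end{equation*}
For each $j$, pair the vectors $\omega$ that differ only at $j$. By \eqref{eq:BH} and \eqref{eq:KL}, the average of $P_\omega(\widehat\omega_j\ne\omega_j)$ over $\omega$ is at least $1/(4e)$.
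The average risk is therefore at least $h/(16e)=a/(16ek)$.
The theorem follows from $k\le9\max\{1,\epsilon n^{1/3}\}$ and $144e<400$.
\end{proof}

\begin{proof}[Proof of the $n^{-1/5}$ bound in Remark~\ref{rem:laplace}]
Repeat the preceding proof with $f=f_b$ and $\rho_j=(\delta_{\theta_j-h}+\delta_{\theta_j+h})/2$.
The function $m_{\rho_j}/f_b(\cdot-\theta_j)-1$ equals $\cosh(h/b)-1$ outside $U_j$ and is at most $e^{h/b}-1$ in absolute value on $U_j$.
For fixed $a$ and $b$, the left side of \eqref{eq:converse} is thus $O(k^{-3})$, and the divergence in \eqref{eq:KL} is $O(nk^{-5})$.
Take $k$ to be a large multiple of $\lceil n^{1/5}\rceil$.
\end{proof}

\section{Proofs for Section~\ref{sec:multi}}\label{app:multi}

Let $B=[-a/2,a/2]^d$, $2\Theta=[-2a,2a]^d$ and $V=[-1,1]^d$.
Both proofs use a family of weights, indexed by $v\in V$, that keeps the maximizer in \eqref{eq:max} inside $B$ and can push it in every direction.

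\begin{lemma}[A family of weights]\label{lem:weights}
Let $f$ be a probability density on $\R^d$.
There are smooth compactly supported functions $\phi_0:\R^d\to\R$ and $\psi:\R^d\to\R^d$, and a constant $c_0>0$, such that the functions
\begin{equation*}
\phi_v:=\phi_0+v\cdot\psi,\qquad w_v(u):=\int\phi_v(y)f(y-u)\,\mrd y,\qquad\Psi(u):=\int\psi(y)f(y-u)\,\mrd y
\end{equation*}
have the following properties.
\begin{enumerate}
\item[(i)] $\phi_v\ge0$ for all $v\in V$.
\item[(ii)] $w_v(u)\le w_v(0)-c_0$ for all $v\in V$ and $u\in2\Theta\setminus B$.
\item[(iii)] $\Psi$ is continuously differentiable, and $|\Psi(u)-\Psi(u')|\ge c_0|u-u'|$ for all $u,u'\in2\Theta$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Choose $0<t\le1/(2a)$ so small that $\zeta_k:=\int e^{itz_k}f(z)\,\mrd z\ne0$ for all $k$.
Ignoring compact support for the moment, take
\begin{equation*}
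\phi_0(y)=M+\sum_{k=1}^d\mathrm{Re}\bigl(e^{ity_k}/\zeta_k\bigr),\qquad\psi_k(y)=\eta\,\mathrm{Im}\bigl(e^{ity_k}/\zeta_k\bigr).
\end{equation*}
Then $w_v(u)=M+\sum_k\{\cos(tu_k)+\eta v_k\sin(tu_k)\}$ and $\Psi_k(u)=\eta\sin(tu_k)$.
On $2\Theta$ we have $|tu_k|\le1$.
For $u\in2\Theta\setminus B$ it follows that $w_v(0)-w_v(u)\ge1-\cos(ta/2)-d\eta$, which is positive for small $\eta>0$.
The Jacobian $\Psi'$ is diagonal, with entries at least $\eta t\cos1>\eta t/2$ on $2\Theta$.
A large $M$ ensures (i).

Now multiply $\phi_0$ and $\psi$ by $\chi(y/R)$, where $\chi$ is smooth, compactly supported, takes values in $[0,1]$ and equals one near zero. This preserves (i).
Write $\Psi(u)=\int\psi(z+u)f(z)\,\mrd z$, and likewise for $w_v$.
As $R\to\infty$, dominated convergence shows that the new $w_v$ and $\Psi'$ converge to the old ones, uniformly over $u\in2\Theta$ and $v\in V$.
For large $R$, property (ii) therefore holds, and $x^\top\Psi'(u)x\ge\eta t|x|^2/2$ for all $x\in\R^d$ and $u\in2\Theta$.
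Integrating along the segment from $u'$ to $u$ gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
In this proof $C$ depends only on $f$, $a$ and $d$. For $v\in V$, define
\begin{equation*}
D_v(\mu):=\sum_{i=1}^n\frac{\phi_v(X_i)}{m_{g_0}(X_i)}f(X_i-\mu),\qquad J(\mu):=\{i\le n:X_i-\mu\in\Sigma\}.
\end{equation*}
We have $m_{g_0}\ge e^{-\epsilon}f$, and $f$ is bounded below on the supports of $\phi_0$ and $\psi$.
Hence $\phi_v/m_{g_0}$ and $|\psi|/m_{g_0}$ are bounded by $C$.
We establish three almost sure facts.

\emph{(a) For large $n$ and all $v\in V$, every maximizer of $D_v$ over $\Theta$ lies in $B$.}
The functions $(v,\mu)\mapsto D_v(\mu)/n$ are uniformly Lipschitz and have mean $w_v(\mu)$.
By the strong law on a countable dense set, they converge uniformly on $V\times\Theta$. Now apply Lemma~\ref{lem:weights}(ii).

\emph{(b) For all $n$ and $\mu$, the set $J(\mu)$ has at most $d$ elements.}
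The set of tuples $(\mu+z_0,\dots,\mu+z_d)$ with $\mu\in\R^d$ and $z_0,\dots,z_d\in\Sigma$ is a countable union of Lipschitz images of a Euclidean space of dimension
\begin{equation*}
d+(d+1)(d-1)=d(d+1)-1.
\end{equation*}
It is therefore a null set in $\R^{d(d+1)}$, and almost surely it contains no tuple of $d+1$ observations with distinct indices.

\emph{(c) The matrices}
\begin{equation*}
A_n(\mu):=-\frac1n\sum_{i\le n,\ i\notin J(\mu)}\nabla f(X_i-\mu)\frac{\psi(X_i)^\top}{m_{g_0}(X_i)}
\end{equation*}
\emph{converge to $\Psi'(\mu)^\top$ uniformly over $\mu\in B$.}
At a fixed $\mu_0$ this is the strong law, since $\Sigma$ is null and $f$ is Lipschitz.
Let $\omega_\delta(z)$ be the oscillation of $\nabla f$ over the points outside $\Sigma$ in the open ball of radius $\delta$ about $z$.
This function is bounded and lower semicontinuous, and it tends to zero with $\delta$ when $z\notin\Sigma$.
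Hence $\E\,\omega_\delta(X_1-\mu_0)\to0$ as $\delta\to0$. By (b), whenever $|\mu-\mu_0|<\delta$,
\begin{equation*}
\|A_n(\mu)-A_n(\mu_0)\|\le\frac Cn\sum_{i=1}^n\omega_\delta(X_i-\mu_0)+\frac Cn.
\end{equation*}
Given $\eta>0$, cover $B$ by finitely many such balls, each chosen so that $\E\,\omega_\delta(X_1-\mu_0)<\eta$ and $\Psi'$ varies by less than $\eta$ on it.
Applying the strong law at their centers and letting $\eta\to0$ along a sequence proves (c).

By (c) and Lemma~\ref{lem:weights}(iii), for large $n$ the smallest singular value of $A_n(\mu)$ is at least $c_0/2$ for all $\mu\in B$.
Suppose that $\mu$ maximizes $D_v$ over $\Theta$. By (a), it lies in $B$ and is thus an interior point of $\Theta$.
By (b), the terms of $D_v$ indexed by $J(\mu)$ sum to a $C$-Lipschitz function.
The sum of the other terms is differentiable at $\mu$, and its gradient there has norm at most $C$, since otherwise a small step along it would increase $D_v$.
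If the same $\mu$ also maximizes $D_{v'}$, subtracting the two gradients gives
\begin{equation*}
n|A_n(\mu)(v-v')|\le2C,\qquad\text{and so}\qquad|v-v'|\le\frac{4C}{c_0n}.
\end{equation*}
By Lemma~\ref{lem:max} and Lemma~\ref{lem:weights}(i), a candidate set $\cC$ contains a maximizer of $D_v$ for every $v\in V$.
Thus $V$ is covered by $|\cC|$ sets of diameter at most $4C/(c_0n)$. Comparing volumes gives $|\cC|\ge cn^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
We treat both claims together by assuming that $|f(z)-f(z')|\le C|z-z'|^\alpha$ for $z\ne z'$, with $\alpha\in[0,1]$.
The case $\alpha=0$ holds for every private density.
Constants $C$ may depend on everything except $n$, and $n$ is large. Set
\begin{equation*}
s:=\left(\frac{\log n}n\right)^{1/(2-\alpha)},\qquad\text{so that}\quad ns^2=s^\alpha\log n.
\end{equation*}

Let $\Gamma$ be a cube, of volume $|\Gamma|$, that contains the supports of $\phi_0$ and $\psi$.
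Draw $Y_1,\dots,Y_n$ uniformly from $\Gamma$, a shift $\vartheta$ uniformly from $B$, and $v$ uniformly from $V$, all independently. Define
\begin{equation*}
D_v(u):=|\Gamma|\sum_{i=1}^n\phi_v(Y_i)f(Y_i-u),\qquad\Psi_n(u):=|\Gamma|\sum_{i=1}^n\psi(Y_i)f(Y_i-u).
\end{equation*}
Then $D_v=D_0+v\cdot\Psi_n$. For fixed $u$, the means of $D_0(u)$ and $\Psi_n(u)$ are $nw_0(u)$ and $n\Psi(u)$.
For $I\in\{1,\dots,n\}^r$, let $Y_I$ be the corresponding tuple, and let $Y_I+\vartheta$ be the tuple with every entry shifted by $\vartheta$. Put
\begin{equation*}
\cU_\vartheta:=\{T_l(Y_I+\vartheta)-\vartheta\}_{l,I},\qquad\cU:=\cU_\vartheta\cup\{T_l(Y_I)\}_{l,I}\cup\{0\}\subset2\Theta.
\end{equation*}

\emph{Step 1: concentration on $\cU$.}
The set $\cU$ is given by a list of $2Ln^r+1$ random points, each a function of $\vartheta$ and at most $r$ of the $Y_i$.
Fix two entries $u,u'$ of the list, and condition on $\vartheta$ and on the at most $2r$ variables $Y_i$ that they involve.
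If $u\ne u'$, every summand of $\Psi_n(u)-\Psi_n(u')$ is bounded by $C|u-u'|^\alpha$.
Apart from at most $2r$ of them, these summands are conditionally independent with mean $\Psi(u)-\Psi(u')$.
By Hoeffding's inequality and a union bound over the polynomially many pairs, with probability tending to one,
\begin{equation}\label{eq:conc}
\bigl|\Psi_n(u)-\Psi_n(u')-n\{\Psi(u)-\Psi(u')\}\bigr|\le C\sqrt{n\log n}\,|u-u'|^\alpha
\end{equation}
for all distinct $u,u'\in\cU$, and the same holds with $(D_0,w_0)$ in place of $(\Psi_n,\Psi)$.
Call this event $\mathcal E_1$. On $\mathcal E_1$, Lemma~\ref{lem:weights}(ii) gives
\begin{equation}\label{eq:localize}
D_v(u)<D_v(0)\quad\text{for all }u\in\cU\setminus B.
\end{equation}

\emph{Step 2: two maximizers.}
Let $\widehat u$ maximize $D_v$ over $\cU_\vartheta$.
Apply Lemma~\ref{lem:max} to the points $Y_i+\vartheta$ with weights $\phi_v(Y_i)$. It shows that $\widehat u$ maximizes $D_v$ over $\Theta-\vartheta$, a set that contains $B$.
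On $\mathcal E_1$, it follows from \eqref{eq:localize} that $\widehat u\in B$ and that $\widehat u$ maximizes $D_v$ over all of $\cU$.

For each $I$, let $D_v^I$ be obtained from $D_v$ by deleting the terms whose index occurs in $I$.
Let $u^I\in\cU$ maximize $D_v^I$ among the points $T_l(Y_{I'})$ for which $I'$ has no index in common with $I$. Ties are broken by a fixed ordering of the pairs $(l,I')$.
Then $u^I$ is a Borel function of $v$ and $(Y_i)_{i\notin I}$ alone.
By Lemma~\ref{lem:max}, it maximizes $D_v^I$ over $\Theta$.
On $\mathcal E_1$ we thus have $D_v^I(u^I)\ge D_v^I(\widehat u)$, and restoring the at most $r$ deleted terms gives
\begin{equation}\label{eq:deletion}
D_v(\widehat u)-D_v(u^I)\le C|\widehat u-u^I|^\alpha\quad\text{whenever }u^I\ne\widehat u.
\end{equation}

\emph{Step 3: the two maximizers are close.}
For $y\in\R^d$, let $\Lambda(y):=\max_{u\in\cU}\{D_0(u)+y\cdot\Psi_n(u)\}$.
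This function is convex and $Cn$-Lipschitz, and it does not depend on $v$.
With $e_k$ the $k$th coordinate vector, consider the second difference
\begin{equation*}
S_k(y):=\Lambda(y+se_k)+\Lambda(y-se_k)-2\Lambda(y)\ge0.
\end{equation*}
Fix the other coordinates and regard $\Lambda(y+se_k)-\Lambda(y)$ as a function $\beta(y_k)$, which is bounded by $Cns$. Then
\begin{equation*}
\int_{-1}^1S_k(y)\,\mrd y_k=\int_{1-s}^1\beta-\int_{-1-s}^{-1}\beta\le2Cns^2.
\end{equation*}
By Markov's inequality, the event $\mathcal E_2=\{\max_kS_k(v)\le Cns^2\}$ has probability at least $3/4$ if $C$ is large enough.

Work on $\mathcal E_1\cap\mathcal E_2$, where $\Lambda(v)=D_v(\widehat u)$. For either choice of sign,
\begin{equation*}
\Lambda(v\pm se_k)\ge D_v(u^I)\pm s\Psi_{n,k}(u^I),\qquad
\Lambda(v\mp se_k)\ge D_v(\widehat u)\mp s\Psi_{n,k}(\widehat u).
\end{equation*}
Adding these inequalities gives
\begin{equation*}
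s\,|\Psi_{n,k}(u^I)-\Psi_{n,k}(\widehat u)|\le S_k(v)+D_v(\widehat u)-D_v(u^I).
\end{equation*}
Suppose that $|u^I-\widehat u|=xs$ with $x>0$.
We sum over $k$, bound the left side below by \eqref{eq:conc} and Lemma~\ref{lem:weights}(iii), and bound the right side above by \eqref{eq:deletion}. The result is
\begin{equation*}
c_0ns^2x\le Cns^2+C\bigl(1+s\sqrt{n\log n}\bigr)s^\alpha x^\alpha.
\end{equation*}
Dividing by $ns^2=s^\alpha\log n$ yields
\begin{equation*}
c_0x\le C+C\tau_nx^\alpha,\qquad\tau_n:=\frac{1+s\sqrt{n\log n}}{\log n}.
\end{equation*}
If $\alpha=0$, then $\tau_n\le2$ and $x^\alpha=1$. If $\alpha>0$, then $\tau_n\to0$ and $x^\alpha\le1+x$.
In both cases $x\le C$. Hence $|u^I-\widehat u|\le Cs$ for all $I$ simultaneously on $\mathcal E_1\cap\mathcal E_2$.

\emph{Step 4: counting tuples.}
The point $\widehat u$ equals $T_l(Y_I+\vartheta)-\vartheta$ for some pair $(l,I)$.
By Step 3, with probability at least $1/2$ there is therefore a pair $(l,I)$ such that
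\begin{equation}\label{eq:hit}
\bigl|T_l(Y_I+\vartheta)-\vartheta-u^I\bigr|\le Cs.
\end{equation}
Now fix $(l,I)$ and condition on $v$ and $(Y_i)_{i\notin I}$, which determines $u^I$.
Let $W$ be the vector of the variables $Y_i+\vartheta$, where $i$ runs over the distinct indices in $I$.
The conditional joint density of $(\vartheta,W)$ is bounded by $C$ and is supported in a fixed bounded set.
For each value of $W$, condition \eqref{eq:hit} confines $\vartheta$ to a ball of radius $Cs$.
By Fubini's theorem, \eqref{eq:hit} has probability at most $Cs^d$. A union bound gives
\begin{equation*}
\frac12\le CLn^rs^d=CL\,n^{r-d/(2-\alpha)}(\log n)^{d/(2-\alpha)}.
\end{equation*}
Letting $n\to\infty$ proves $r\ge d/(2-\alpha)$.
The last statement of the theorem follows because the product Laplace density is private and Lipschitz and admits the rule \eqref{eq:grid}.
\end{proof}

\end{document}
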